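\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
\title{A Short Convergence Proof for the Distributed Iterative Tikhonov Method\\
in Monotone Stochastic Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the distributed proximal stochastic gradient method with Tikhonov
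regularization that Lei, Shanbhag, and Chen proposed for monotone aggregative
games on time-varying networks. Their main theorem states that the iterates
converge almost surely to the Nash equilibrium of least norm. The usual proof of
such a result follows the moving equilibrium of the regularized game, which
requires estimating its drift and proving that it converges. We give a proof
that needs neither step. A single inequality is applied at two points that do not
move, an equilibrium $p$ and a regularized equilibrium $y$. Combining the two
instances gives $\limsup_k\|x_k-p\|^2\le\|p\|^2-\|y\|^2$, from which convergence
and the least-norm property both follow. The proof covers general nonsmooth terms
and player-specific parameters. It uses no Lipschitz continuity of the game
mapping and no bound on the successive decrements of the regularization
parameters.
\end{abstract}

\section{Introduction}
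In an aggregative game, the players affect one another only through a sum of
their individual contributions. When the game is played over a network, no player
sees this sum, and each must estimate it from the messages of its neighbors. If,
moreover, the concatenated gradient mapping is merely monotone, plain gradient
steps need not approach a Nash equilibrium (NE). Lei, Shanbhag, and
Chen~\cite{LSC} handle both difficulties by combining a consensus step with a
vanishing Tikhonov term. Their main theorem \cite[Theorem~1]{LSC} asserts almost
sure convergence to the least-norm NE, and the purpose of this paper is to prove
it more simply. The gap-function bounds and the hierarchical extension in
\cite{LSC} are separate results, which we do not revisit.

\subsection{Prior work on iterative regularization}
The existing arguments closest to ours fall into two groups, compared in
Table~\ref{tab}.

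\noindent (i) {\em Tracking the Tikhonov trajectory.} Iterative regularization
goes back to Bakushinskii and Polyak~\cite{BP} and Bruck~\cite{Bruck}. It was
developed for Nash games in \cite{KS} and for stochastic variational inequalities
in \cite{KNS13}, and \cite{LSC} joins it to the aggregate-tracking scheme of
\cite{KNS16}. The analyses in \cite{KS,KNS13,LSC} introduce the solution $y_k$ of
the problem regularized with the current parameters. They show that $y_k$ is
unique and tends to the least-norm solution, bound $\|y_k-y_{k-1}\|$, and absorb
this drift into a recursion for $\|x_k-y_{k-1}\|^2$. The last step requires the
parameters to vary slowly. The most economical version that we know is due to
Tatarenko and Hacker~\cite{TH}, who prove mean-square convergence of a
full-information scheme with sampled constraints. They observe, as we do here,
that on a compact set boundedness of the mapping can replace Lipschitz
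continuity. Their proof still rests on the above properties of $y_k$
\cite[Lemma~4]{TH}.

\noindent (ii) {\em Showing that a residual vanishes.} In continuous time,
Cominetti, Peypouquet, and Sorin~\cite{CPS} proved convergence for every vanishing,
nonintegrable regularization parameter of bounded variation.
Wittmann~\cite{Wit} had obtained an analogous result for Halpern's iteration. In
this approach one estimates the distance to a fixed solution, and closes the
estimate by proving separately that a residual tends to zero; see Bo\c{t} and
Nguyen \cite[Section~2.1]{BN}. Residual bounds for a stochastic scheme, with a
Lipschitz mapping and a particular parameter schedule, appear in \cite{KA}.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|}\hline
Literature & Setting & Convergence & Main device\\\hline
\cite{KNS13} & stochastic, full information & a.s. & drift and limit of $y_k$\\\hline
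\cite{LSC} & stochastic, proximal, networked & a.s. & drift and limit of $y_k$\\\hline
\cite{TH} & sampled constraints, full information & mean square & drift and limit of $y_k$\\\hline
\cite{BN} & deterministic, continuous time & strong & decay of the residual\\\hline
{\bf This work} & stochastic, proximal, networked & a.s. & one inequality at two points\\\hline
\end{tabular}
\caption{Some proofs of convergence to the least-norm solution.}\label{tab}
\end{table}

\begin{tcolorbox}
{\bf Question.} Can almost sure convergence to the least-norm NE be proved
without tracking the Tikhonov trajectory and without estimating a residual?
\end{tcolorbox}

\subsection{Outline and contributions}
We answer this question affirmatively. The proof has two parts.

\noindent {\bf I. Two fixed comparison points.} The usual one-step inequality,
written at an NE $p$, pulls $x_k$ toward $p$ up to an error proportional to
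$\|p\|^2-\|x_k\|^2$. The same inequality, written at a fixed regularized
equilibrium $y$, shows that $\|x_k\|^2$ is asymptotically at least $\|y\|^2$ on
average. When the two are added, $\|x_k\|^2$ cancels. The first inequality is the
one used in \cite{CPS,BN}. Summing a one-step inequality at a fixed test point is
familiar from ergodic theorems such as Passty's~\cite{Pas}. Freezing a regularized
solution, and letting its parameter vanish only after $k\to\infty$, is a device
used by Shioji and Takahashi~\cite{ST} together with a residual estimate. Our
contribution is the cancellation, which we have not seen elsewhere.

\noindent {\bf II. A qualitative treatment of the network.} We only need the
consensus errors to be square summable. This follows from the convolution bound
of \cite{KNS16} and a telescoping sum. The argument applies to every admissible
nonsmooth term, and thereby repairs a step in \cite{LSC} (see
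Remark~\ref{rem-prox}).

Section~\ref{sec-form} states the game and the assumptions.
Section~\ref{sec-alg} recalls the algorithm and proves the theorem, and
Section~\ref{sec-con} concludes. The remaining supporting proofs are in the
Appendix. No result of \cite{LSC} is used.

{\bf Notations:} We write $\|\cdot\|$ for the Euclidean norm and the induced
matrix norm, $\mathbf 1\in\R^N$ for the all-ones vector, and
$J\triangleq\mathbf 1\mathbf 1^T/N$. Dropping the player index of a vector means
stacking over the players. For a proper lower semicontinuous convex function $r$
and $\alpha>0$, $\prox_{\alpha r}(z)$ is the minimizer of
$\alpha r(\cdot)+\frac12\|\cdot-z\|^2$. This map is nonexpansive, and
\begin{equation}\label{prox}
u=\prox_{\alpha r}(u-\alpha g)\quad\Longleftrightarrow\quad -g\in\partial r(u).
\end{equation}

\section{Problem Formulation}\label{sec-form}
This section recalls the model of \cite{LSC}, with the assumptions numbered as
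they are there.

\subsection{Problem Statement}
Let $\N\triangleq\{1,\dots,N\}$. Given the rival strategies $x_{-i}$, player
$i\in\N$ solves
\begin{equation}\label{game}
\min_{x_i\in\R^{m_i}}\ f_i(x_i,\sigma(x))+r_i(x_i),\qquad
\sigma(x)\triangleq\sum_{j=1}^N h_j(x_j),
\end{equation}
where each $h_j:\R^{m_j}\to\R^m$ is continuously differentiable and $f_i$ is an
expected cost. An NE is a point $x$ at which every $x_i$ solves \eqref{game}, and
$\X^*$ is the set of such points. Define
\[
F_i(x_i,z)\triangleq\nabla_{x_i}f_i(x_i,z)+\nabla h_i(x_i)\nabla_zf_i(x_i,z),
\qquad \phi_i(x)\triangleq F_i(x_i,\sigma(x)).
\]
Thus $\phi_i$ is the gradient of the smooth part of player $i$'s cost in its own
strategy. Communication at time $k$ is described by a deterministic nonnegative
matrix $W_k=[\omega_{ij,k}]$. Its graph has the edge $(j,i)$ when
$\omega_{ij,k}>0$. As in \cite{LSC}, every player is its own neighbor, so
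$\omega_{ii,k}>0$.

\subsection{Assumptions}
The following conditions are imposed for every $i\in\N$.

\begin{assumption}\label{a1}
(a) $r_i$ is proper, convex, and lower semicontinuous, and its domain $\X_i$ is
compact. We set $\X\triangleq\prod_j\X_j$.
(b) $x_i\mapsto f_i(x_i,\sigma(x))$ is convex on $\X_i$ for all feasible $x_{-i}$.
(c) $f_i$ is continuously differentiable on a neighborhood of $\X_i\times\R^m$.
\end{assumption}

In particular, $F_i$ and $\phi$ are continuous, and $\phi$ is bounded on $\X$.

\begin{assumption}\label{a2}
$(x-x')^T(\phi(x)-\phi(x'))\ge0$ for all $x,x'\in\X$.
\end{assumption}

\begin{assumption}\label{a3}
(a) $h_i$ is Lipschitz continuous on $\X_i$.
(b) For each $c>0$ there is a constant $L_{fi}$ such that
$\|F_i(x_i,z)-F_i(x_i,z')\|\le L_{fi}\|z-z'\|$ whenever $x_i\in\X_i$ and
$\|z\|,\|z'\|\le c$.
\end{assumption}

\begin{assumption}\label{a4}
An oracle queried at $(x_i,z)$ returns a sample $q_i(x_i,z;\xi_i)$. Conditionally
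on the past, this sample has mean $F_i(x_i,z)$ and mean-squared error at most
$\upsilon_i^2$.
\end{assumption}

\begin{assumption}\label{a5}
(a) Every $W_k$ is doubly stochastic.
(b) The nonzero entries of all $W_k$ are at least some $\varsigma>0$.
(c) For some $P\ge1$ and all $k\ge0$, the union of the graphs of
$W_{k+1},\dots,W_{k+P}$ is strongly connected.
\end{assumption}

Player $i$ uses steplengths $\alpha_{i,k}>0$ and regularization parameters
$\eta_{i,k}>0$. We denote their maxima over $i$ by $\alpha_{\max,k}$ and
$\eta_{\max,k}$, and put
\[
\alpha_k\triangleq\min_i\alpha_{i,k},\qquad
\eta_k\triangleq\min_i\eta_{i,k},\qquad
\gamma_k\triangleq\alpha_k\eta_k .
\]

\begin{assumption}\label{a6}
The sequences $\{\alpha_{i,k}\}$ and $\{\eta_{i,k}\}$ are deterministic and
nonincreasing, with limit zero. Moreover,
(a)~$\alpha_{\max,k}-\alpha_k=o(\gamma_k)$;
(b)~$\sum_k\gamma_k=\infty$;
(c)~$\sum_k\alpha_{i,k}^2<\infty$;
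(d)~$\eta_{\max,k}/\eta_k\to1$.
\end{assumption}

\begin{remark}\label{rem-ass}
The hypotheses of \cite[Theorem~1]{LSC} imply ours. That theorem also requires
$\phi$ to be Lipschitz continuous and $\alpha_{\max,k}^2=o(\gamma_k)$. In place of
Assumption~\ref{a6}(d), it requires
\begin{equation}\label{slow}
\sum_k\Big(1+\frac1{\gamma_k}\Big)\Big(\frac{\eta_{\max,k-1}}{\eta_k}-1\Big)^2<\infty .
\end{equation}
The terms of this series tend to zero, so
$1\le\eta_{\max,k}/\eta_k\le\eta_{\max,k-1}/\eta_k\to1$, which is
Assumption~\ref{a6}(d).
\end{remark}

For $\epsilon\ge0$, define the set of regularized equilibria
\[
\Y_\epsilon\triangleq\{y\in\X:\ -\phi_i(y)-\epsilon y_i\in\partial r_i(y_i)
\ \text{ for all } i\in\N\}.
\]
Each player's problem is convex, so its first-order condition is necessary and
sufficient for optimality. Hence $\Y_0=\X^*$. The next lemma is all that we need
to know about these sets.

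\begin{lemma}\label{lem-exist}
Let Assumption~\ref{a1} hold. Then some $x^*\in\X^*$ is a limit of points of
$\bigcup_{\epsilon>0}\Y_\epsilon$.
\end{lemma}
\begin{proof}
Let $T_\epsilon(y)$ have the blocks $\prox_{r_i}(y_i-\phi_i(y)-\epsilon y_i)$.
It is jointly continuous in $(\epsilon,y)$, and $T_\epsilon$ maps the nonempty
compact convex set $\X$ into itself. By \eqref{prox}, its set of fixed points is
$\Y_\epsilon$, which is nonempty by Brouwer's theorem. Choose
$y^n\in\Y_{1/n}$. Any cluster point of $\{y^n\}$ is fixed by $T_0$.
\end{proof}

We also use the standard mixing property of $\Phi(k,s)\triangleq W_k\cdots W_s$
(cf.~\cite{NO}). A short proof is included in Appendix~\ref{app-mix}.

\begin{lemma}\label{lem-mix}
Let Assumption~\ref{a5} hold. Then there are $\theta>0$ and $\beta\in(0,1)$ such
that $\|\Phi(k,s)-J\|\le\theta\beta^{k-s}$ for all $k\ge s\ge0$.
\end{lemma}

\section{Convergence of the Regularized Distributed Algorithm}\label{sec-alg}
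We first recall the method, then state three preliminary results, and finally
prove the theorem. Assumptions~\ref{a1}--\ref{a6} are in force throughout.

\subsection{Algorithm Description}
In Algorithm~\ref{alg}, the vector $N\hat v_{i,k}$ is player $i$'s estimate of the
aggregate $\sigma(x_k)$.

\begin{algorithm}[ht]
\caption{The distributed iterative Tikhonov method of \cite{LSC}}\label{alg}
Each player $i$ starts from $x_{i,0}\in\X_i$ and $v_{i,0}=h_i(x_{i,0})$, and for
$k=0,1,\dots$ computes
\begin{align*}
\hat v_{i,k}&=\textstyle\sum_{j=1}^N\omega_{ij,k}v_{j,k},\\
g_{i,k}&=q_i(x_{i,k},N\hat v_{i,k};\xi_{i,k})+\eta_{i,k}x_{i,k},\\
x_{i,k+1}&=\prox_{\alpha_{i,k}r_i}(x_{i,k}-\alpha_{i,k}g_{i,k}),\\
v_{i,k+1}&=\hat v_{i,k}+h_i(x_{i,k+1})-h_i(x_{i,k}).
\end{align*}
\end{algorithm}

All iterates $x_k$ lie in the compact set $\X$. We split the search direction as
\begin{equation}\label{split}
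g_{i,k}=\phi_i(x_k)+\eta_{i,k}x_{i,k}+e_{i,k}+\zeta_{i,k},
\end{equation}
where the network error and the sampling error are
\[
e_{i,k}\triangleq F_i(x_{i,k},N\hat v_{i,k})-F_i(x_{i,k},\sigma(x_k)),\qquad
\zeta_{i,k}\triangleq q_i(x_{i,k},N\hat v_{i,k};\xi_{i,k})-F_i(x_{i,k},N\hat v_{i,k}).
\]
Let $\mathcal F_k$ be generated by $x_0,\zeta_0,\dots,\zeta_{k-1}$. Then $x_k$ is
$\mathcal F_k$-measurable, and Assumption~\ref{a4} reads
$\E[\zeta_{i,k}\mid\mathcal F_k]=0$ and
$\E[\|\zeta_{i,k}\|^2\mid\mathcal F_k]\le\upsilon_i^2$.

Let $D_k$ be the diagonal matrix that multiplies the $i$th block by
$\alpha_{i,k}$. Assumption~\ref{a6}(c) gives $\sum_k\E\|D_k\zeta_k\|^2<\infty$.
Since a martingale bounded in $L^2$ converges almost surely, the three series
\begin{equation}\label{good}
\sum_k\|D_k\zeta_k\|^2,\qquad \sum_kD_k\zeta_k,\qquad \sum_kx_k^TD_k\zeta_k
\end{equation}
converge with probability one. {\em From now on we fix a sample path on which they
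converge.} The rest of the argument is deterministic.

\subsection{Preliminary Results}
The three results below are proved in Appendices~\ref{app-net}--\ref{app-seq}. The
first one disposes of the network.

\begin{proposition}\label{prp-net}
We have $\sum_k\|D_kg_k\|^2<\infty$ and $\sum_k\|e_k\|^2<\infty$.
\end{proposition}

All error terms that we meet are of the following kind.

\begin{definition}
A real sequence is {\em negligible} if it has the form $o(\gamma_k)+s_k$, where
$\sum_ks_k$ converges, not necessarily absolutely. We write $a_k\preceq b_k$ if
$a_k-b_k$ is bounded above by a negligible sequence.
\end{definition}

Negligible sequences form a vector space. Hence relations $\preceq$ can be added,
and negligible terms can be dropped from either side. Since $\eta_k$ decreases to
zero, Dirichlet's test for series shows that
\begin{equation}\label{dir}
\text{if $\{s_k\}$ has bounded partial sums, then $\textstyle\sum_k\eta_ks_k$ converges.}
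\end{equation}
In particular, a relation $\preceq$ remains valid after multiplication by
$\eta_k$. In this notation, the nonexpansiveness of the proximal map and the
monotonicity of $\phi$ give the following one-step inequality.

\begin{proposition}\label{prp-step}
For every fixed $\epsilon\ge0$ and $y\in\Y_\epsilon$,
\begin{equation}\label{step}
\|x_{k+1}-y\|^2-\|x_k-y\|^2\ \preceq\ -2\alpha_k(x_k-y)^T(\eta_kx_k-\epsilon y).
\end{equation}
\end{proposition}

The last result is a version of a familiar lemma on sequences
(cf.~\cite[Lemma~2.5]{Xu}).

\begin{lemma}\label{lem-seq}
Let $c\in\R$, and let the real sequence $\{u_k\}$ satisfy
$u_{k+1}\preceq(1-\gamma_k)u_k+\gamma_kc$. Then $\limsup_ku_k\le c$.
\end{lemma}

\subsection{Main Result}

\begin{theorem}[{\bf Almost sure convergence of Algorithm~\ref{alg}}]\label{thm}
Let Assumptions~\ref{a1}--\ref{a6} hold. Then the game \eqref{game} has a unique
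NE $x^*$ of least norm, and $x_k\to x^*$ almost surely.
\end{theorem}

\begin{proof}
Fix $p\in\X^*$, $\epsilon>0$, and $y\in\Y_\epsilon$, and put
$u_k\triangleq\|x_k-p\|^2$. Inequality \eqref{step} at $p\in\Y_0$ gives
\begin{equation}\label{first}
u_{k+1}-u_k\ \preceq\ -2\gamma_k(x_k-p)^Tx_k
\ =\ -\gamma_ku_k+\gamma_k\big(\|p\|^2-\|x_k\|^2\big).
\end{equation}
Inequality \eqref{step} at $y$, multiplied by $\eta_k/\epsilon$, gives
\[
\frac{\eta_k}{\epsilon}\big(\|x_{k+1}-y\|^2-\|x_k-y\|^2\big)\ \preceq\
-\frac{2\gamma_k\eta_k}{\epsilon}(x_k-y)^Tx_k+2\gamma_k(x_k-y)^Ty .
\]
The differences on the left telescope and $\X$ is bounded, so the left side is
negligible by \eqref{dir}. The first term on the right is $o(\gamma_k)$ because
$\eta_k\to0$. Therefore
\begin{equation}\label{second}
0\ \preceq\ 2\gamma_k(x_k-y)^Ty\ \le\ \gamma_k\big(\|x_k\|^2-\|y\|^2\big).
\end{equation}
Adding \eqref{first} and \eqref{second} yields
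$u_{k+1}\preceq(1-\gamma_k)u_k+\gamma_k(\|p\|^2-\|y\|^2)$. By
Lemma~\ref{lem-seq},
\[
\limsup_{k\to\infty}\|x_k-p\|^2\le\|p\|^2-\|y\|^2 .
\]
The left side does not depend on $\epsilon$ or $y$. We may thus let $y$ tend to the
point $x^*\in\X^*$ of Lemma~\ref{lem-exist}, which does not depend on the sample
path, and obtain
\begin{equation}\label{final}
\limsup_{k\to\infty}\|x_k-p\|^2\le\|p\|^2-\|x^*\|^2\qquad\text{for all }p\in\X^*.
\end{equation}
The choice $p=x^*$ shows that $x_k\to x^*$. Then \eqref{final} becomes
$\|x^*-p\|^2\le\|p\|^2-\|x^*\|^2$, so every other NE has a strictly larger norm
than $x^*$.
\end{proof}

\begin{remark}
Theorem~1 of \cite{LSC} has two parts. Almost surely, (i) all limit points of
$\{x_k\}$ are equilibria if $\limsup_k\eta_{\max,k}/\eta_k$ is finite, and (ii)
$x_k$ tends to the least-norm NE if this upper limit equals one. By
Remark~\ref{rem-ass}, Theorem~\ref{thm} applies in both cases and gives both
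conclusions.

It also admits more parameter choices. Let $\alpha_{i,k}=(k+\lambda_i)^{-a}$ and
$\eta_{i,k}=(k+\delta_i)^{-b}$ with $\lambda_i,\delta_i>0$. Since
$\alpha_{\max,k}-\alpha_k=\mathcal O(k^{-a-1})$, Assumption~\ref{a6} holds whenever
$a>1/2$, $b>0$, and $a+b\le1$. The case $a+b=1$ is excluded by \eqref{slow}, whose
terms are then of order $1/k$.
\end{remark}

\begin{remark}\label{rem-prox}
The proof of the consensus bound \cite[Proposition~1]{LSC} relies on
$\|x_{i,k+1}-x_{i,k}\|\le\alpha_{i,k}\|g_{i,k}\|$. This is true for projections,
but not for all proximal maps. For example, let $r_i(u)=u$ on $\X_i=[-1,1]$, let
$x_{i,k}=g_{i,k}=0$, and let $\alpha_{i,k}\le1$. Then $x_{i,k+1}=-\alpha_{i,k}$. We
use the telescoping inequality \eqref{tele} instead, which covers every $r_i$
allowed by Assumption~\ref{a1}.
\end{remark}

\section{Conclusions}\label{sec-con}
Almost sure convergence of the distributed iterative Tikhonov method follows from
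one inequality applied at two fixed comparison points. The uniqueness, drift, and
convergence of the Tikhonov trajectory play no role, and Dirichlet's test takes
the place of the slow-variation condition \eqref{slow}. The argument is
qualitative and does not provide a rate for $\|x_k-x^*\|$.

\appendix
\section{Proofs of the Supporting Results}

\subsection{Proof of Lemma~\ref{lem-mix}}\label{app-mix}
Let $W=[\omega_{ij}]$ be doubly stochastic with a positive diagonal. Jensen's
inequality gives $\|Wz\|^2\le\sum_{i,j}\omega_{ij}z_j^2=\|z\|^2$. Equality forces
$z_j=z_i$ on every edge, and then $Wz=z$. Hence a product of $P$ such matrices,
whose graphs have a strongly connected union, strictly shortens every nonzero
$z\perp\mathbf 1$. The $P$-tuples of this kind with entries in
$\{0\}\cup[\varsigma,1]$ form a compact set, so their products contract
$\mathbf 1^\perp$ by a common factor $\rho\in(0,1)$. Every $W_k$ maps
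$\mathbf 1^\perp$ into itself, and $\Phi(k,s)-J=\Phi(k,s)(I-J)$. Grouping
$W_{s+1},\dots,W_k$ into blocks of length $P$ gives
$\|\Phi(k,s)-J\|\le\rho^{\lfloor(k-s)/P\rfloor}$. Take $\theta=1/\rho$ and
$\beta=\rho^{1/P}$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prp-net}}\label{app-net}
Let $\hat V_k$ and $H_k$ be the matrices with rows $\hat v_{i,k}^T$ and
$h_i(x_{i,k})^T$, and set $\hat V_{-1}=H_{-1}=0$. The algorithm gives
$\hat V_k=W_k(\hat V_{k-1}+H_k-H_{k-1})$, and hence
$\hat V_k-JH_k=\sum_{s=0}^k(\Phi(k,s)-J)(H_s-H_{s-1})$. Every row of $JH_k$ equals
$\sigma(x_k)^T/N$, so Lemma~\ref{lem-mix} yields
\begin{equation}\label{conv}
\|N\hat v_{i,k}-\sigma(x_k)\|\le N\theta\sum_{s=0}^k\beta^{k-s}\|H_s-H_{s-1}\|.
\end{equation}
Since $\{H_k\}$ is bounded, so is $\{\hat v_{i,k}\}$. By continuity of $F_i$, the
sequence $\{g_k-\zeta_k\}$ is then bounded as well. Assumption~\ref{a6}(c) and
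\eqref{good} now give $\sum_k\|D_kg_k\|^2<\infty$.

Next, $r_i$ is lower semicontinuous on the compact set $\X_i$, so after adding a
constant we may assume $r_i\ge0$. Put $\Delta_{i,k}\triangleq x_{i,k+1}-x_{i,k}$.
Comparing the proximal objective at its minimizer $x_{i,k+1}$ and at $x_{i,k}$
gives
\[
\alpha_{i,k}r_i(x_{i,k+1})+\alpha_{i,k}g_{i,k}^T\Delta_{i,k}
+\tfrac12\|\Delta_{i,k}\|^2\le\alpha_{i,k}r_i(x_{i,k}).
\]
Using $-a^Tb\le\|a\|^2+\frac14\|b\|^2$ and $\alpha_{i,k+1}\le\alpha_{i,k}$, we
obtain
\begin{equation}\label{tele}
\tfrac14\|\Delta_{i,k}\|^2\le\alpha_{i,k}r_i(x_{i,k})
-\alpha_{i,k+1}r_i(x_{i,k+1})+\|\alpha_{i,k}g_{i,k}\|^2 .
\end{equation}
Summing over $k$ shows that $\|\Delta_{i,k}\|$ is square summable. By
Assumption~\ref{a3}(a), so is $\|H_k-H_{k-1}\|$. The convolution of a summable
sequence with a square summable one is square summable, so the same holds for the
left side of \eqref{conv}. As $N\hat v_{i,k}$ and $\sigma(x_k)$ are bounded,
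Assumption~\ref{a3}(b) gives $\sum_k\|e_k\|^2<\infty$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prp-step}}\label{app-step}
By \eqref{prox}, we have
$y_i=\prox_{\alpha_{i,k}r_i}\big(y_i-\alpha_{i,k}(\phi_i(y)+\epsilon y_i)\big)$.
Put $d_k\triangleq D_k(g_k-\phi(y)-\epsilon y)$. Nonexpansiveness in each block
gives $\|x_{k+1}-y\|\le\|x_k-y-d_k\|$, that is,
\begin{equation}\label{expand}
\|x_{k+1}-y\|^2-\|x_k-y\|^2\le-2(x_k-y)^Td_k+\|d_k\|^2 .
\end{equation}
The last term is summable by Proposition~\ref{prp-net} and
Assumption~\ref{a6}(c). Assumptions~\ref{a6}(a) and \ref{a6}(d) give
$\alpha_{i,k}=\alpha_k+o(\gamma_k)$ and
$\alpha_{i,k}\eta_{i,k}=\gamma_k+o(\gamma_k)$. Since $x_k$ and $\phi(x_k)$ are
bounded, \eqref{split} becomes
\[
d_k=\alpha_k(\eta_kx_k-\epsilon y)+\alpha_k\big(\phi(x_k)-\phi(y)\big)
+D_ke_k+D_k\zeta_k+o(\gamma_k).
\]
Take the inner product of each term with the bounded vector $x_k-y$. The second
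term gives a nonnegative number by Assumption~\ref{a2}. The third gives a summable
sequence, because $2\|D_ke_k\|\le\alpha_{\max,k}^2+\|e_k\|^2$. The fourth gives the
terms of a convergent series by \eqref{good}, and the fifth gives $o(\gamma_k)$.
Hence $-2(x_k-y)^Td_k\preceq-2\alpha_k(x_k-y)^T(\eta_kx_k-\epsilon y)$, and
\eqref{step} follows from \eqref{expand}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem-seq}}\label{app-seq}
Write $u_{k+1}\le(1-\gamma_k)u_k+\gamma_k(c+b_k)+s_k$, where $b_k\to0$ and
$t_k\triangleq\sum_{j\ge k}s_j\to0$. Fix $c'>c$ and put
$z_k\triangleq u_k+t_k-c'$. For all $k$ beyond some $k_0$, we have $\gamma_k<1$ and
\[
z_{k+1}\le(1-\gamma_k)z_k+\gamma_k(c-c'+b_k+t_k)\le(1-\gamma_k)z_k .
\]
Assumption~\ref{a6}(b) gives $\prod_{k>k_0}(1-\gamma_k)=0$, so
$\limsup_kz_k\le0$. Thus $\limsup_ku_k\le c'$ for every $c'>c$.
\hfill$\blacksquare$

\end{document}
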